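# On a Short Proof that Multiplicative SGD Generalizes as SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. (2020) showed that, in online linear regression, a large batch with suitably randomized weights obeys the same risk bound $C_1/(n+1)+C_2/(n+1)^2$ as a small batch. Earlier proofs of such bounds split the error into a bias part and a variance part and estimate each separately, usually by inverting linear operators on matrices. We give a self-contained one-page proof that does neither. A random sign on the initial error centers all iterates, and summing their second-moment recursion over time gives a single matrix inequality. The theorem follows by evaluating this inequality at one eigenvector and taking one trace. The proof allows misspecified models, signed weights and singular covariance, and covers the largest range of learning rates that the assumptions permit.

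## 1 Introduction

Stochastic gradient descent (SGD) with a constant learning rate and iterate averaging is a basic method for least squares. Wu et al. (2020) used this problem to test whether the distribution class of the gradient noise affects generalization. Their *multiplicative SGD* (MSGD) draws a batch of size $B$ and weights it randomly, so as to imitate the noise covariance of a smaller batch of size $b$. Their main theorem has the following message:

*Whatever the law of the weights, averaged MSGD satisfies the risk bound of averaged SGD with batch size $b$.*

The difficulty is that the gradient noise depends on the current error, which in turn depends on all past noise. Earlier work resolves this feedback in three ways.

**Expansions and operators.** Bach and Moulines (2013) obtain the rate $O(1/n)$ by expanding the iterates in powers of the learning rate. Défossez and Bach (2015) identify the $1/n^2$ bias term asymptotically, using linear operators on matrices. Dieuleveut et al. (2017) give a non-asymptotic version, which Neu and Rosasco (2018) extend to geometric averages. The proof of Wu et al. belongs to this family. It unrolls the iteration into random matrix products, telescopes the noise part, and treats the noiseless part by inverting two operators.

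**Stationary covariance.** The closest work to ours, and the simplest earlier argument we know under the same moment assumptions, is that of Jain et al. (2017); see Jain et al. (2018) for mini-batches. They separate off the bias and prove that the covariance of the remainder converges. They bound the limit first in operator norm, through a series of operators, and then in trace. Their bias estimate is designed for tail averages and involves the smallest eigenvalue of the data covariance.

**Diagonal recursions.** Meterez et al. (2025) avoid operators by following only the diagonal of the iterate covariance, again with separate bias and variance estimates. They recover the finer, spectrum-dependent bounds of Zou et al. (2021), since sharpened by Zhao et al. (2026). These bounds require Gaussian data or a stronger fourth-moment condition than the one assumed here.

We keep the plan of Jain et al., operator norm first and trace second, but apply it to the *finite sum* of the second-moment matrices of all iterates. This sum carries the bias and the variance together, and its norm can be read off in one line.

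**Contributions.**

1. We prove Theorem 1 of Wu et al. with no matrix products to unroll, no operators on matrices, no limits, and no separate bias and variance estimates.
2. We give explicit constants, and correct the second constant displayed in the original proof.

## 2 The gradient noise of multiplicative SGD

Let $(x,y)\in\mathbb R^d\times\mathbb R$ be square integrable, and put
$$
f(\theta)=\tfrac12\mathbb E[(x^T\theta-y)^2],\quad \Sigma=\mathbb E[xx^T],\quad \theta_*=\Sigma^\dagger\mathbb E[yx],\quad \epsilon=y-x^T\theta_*.
$$
Then $\mathbb E[\epsilon x]=0$ and $f(\theta)-f(\theta_*)=\frac12\|\theta-\theta_*\|_\Sigma^2$, where $\|u\|_\Sigma^2=u^T\Sigma u$. The assumptions are those of Wu et al.:
$$
\mathbb E[\|x\|^2xx^T]\preceq R^2\Sigma,\qquad
\mathbb E[\epsilon^2xx^T]\preceq\sigma^2\Sigma,\qquad
\Sigma\preceq\lambda I. \tag{$\mathcal A$}
$$

**MSGD and SGD.** Each step draws $B$ independent samples $(x_r,y_r)$ and, independently of them, a sampling vector $\mathcal W=(w_1,\dots,w_B)^T$. These draws are i.i.d. across steps. Starting from a fixed $\theta_0$, the update is
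$$
\theta_{k+1}=\theta_k-\eta\sum_{r=1}^B w_r\,(x_rx_r^T\theta_k-y_rx_r). \tag{1}
$$
*Large batch MSGD* has $B>b$ and any law of $\mathcal W$ with
$$
\mathbb E[\mathcal W]=\frac1B\mathbf 1,\qquad
\operatorname{Var}[\mathcal W]=\frac{B-b}{bB(B-1)}\Big(I-\frac1B\mathbf 1\mathbf 1^T\Big). \tag{2}
$$
*Small batch SGD* has $B=b$ and $w_r=1/b$. Section 3 of Wu et al. prints the SGD update without the factor $1/b$. That is the same algorithm with learning rate $b\eta$, so it is covered as well.

**Gradient noise.** In terms of the error $e_k=\theta_k-\theta_*$, the update reads
$$
e_{k+1}=e_k-\eta\,(H_ke_k-\xi_k), \tag{3}
$$
where the pairs $(H_k,\xi_k)$ are independent copies of
$$
H=\sum_r w_rx_rx_r^T,\qquad \xi=\sum_r w_r\epsilon_rx_r.
$$
The matrix $H$ is symmetric, but it need not be positive semidefinite or independent of $\xi$. Throughout,
$$
\rho=\frac{R^2+(b-1)\lambda}{b}.
$$

**Proposition 1** (Moments of the gradient noise). *Under $(\mathcal A)$, both algorithms satisfy*
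$$
\mathbb E[H]=\Sigma,\quad \mathbb E[\xi]=0,\quad
\mathbb E[H^2]\preceq\rho\Sigma,\quad
\mathbb E[\xi\xi^T]\preceq\frac{\sigma^2}{b}\Sigma,\quad
\Sigma\preceq\rho I.
$$

The calculation is in Section A.1. It is the only place where $B$ and the weights enter the proof.

## 3 Theoretical study

The idea is as follows. The risk of the averaged iterate is controlled by the trace of $P=\sum_{k\le n}\mathbb E[e_ke_k^T]$. Summed over time, the descent removes $\eta(\Sigma P+P\Sigma)$ from the second moment, while the feedback adds $\eta^2\mathbb E[HPH]$. These two matrices are hard to compare, except along an eigenvector $u$ for the largest eigenvalue $p$ of $P$. There the first equals $2\eta p\|u\|_\Sigma^2$ and the second is at most $\eta^2\rho p\|u\|_\Sigma^2$. The descent therefore wins when $\eta\rho<2$, however small $\|u\|_\Sigma$ may be.

To state the result, write
$$
\bar\theta_n=\frac1{n+1}\sum_{k=0}^n\theta_k,\qquad
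\mathcal E_n=\mathbb E[f(\bar\theta_n)]-f(\theta_*),\qquad
D=(\theta_0-\theta_*)^T\Sigma^\dagger(\theta_0-\theta_*).
$$

**Theorem 1** (Wu et al., 2020, with explicit constants). *Assume $(\mathcal A)$ and $0<\eta<2/\rho$. For large batch MSGD and for small batch SGD, and for every $n\ge0$,*
$$
\mathcal E_n\le\frac{C_1}{n+1}+\frac{C_2}{(n+1)^2},\qquad
C_1=\frac{2\sigma^2d}{b(2-\eta\rho)},\qquad
C_2=\Big(1+\frac{\eta\rho d}{2-\eta\rho}\Big)\frac{D}{\eta^2}.
$$
*In particular, the constants depend neither on $B$ nor on the law of $\mathcal W$.*

Section A.2 contains the proof.

**Remark.** The original statement leaves the condition $\eta\rho<2$ implicit, but its proof divides by $2-\eta\rho$. Section B shows that the condition cannot be relaxed. The constants in the original proof also involve $d$ and $D$.

The random sign in our proof costs a factor of two. The next statement, which is not needed for Theorem 1, recovers that factor in the leading term.

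**Proposition 2** (Halving the constants). *In Theorem 1, the pair $(C_1,C_2)$ may be replaced by $(C_1/2,\ C_2/2+C_3)$, where*
$$
C_3=\frac{4d\sigma\sqrt{\rho/b}\,\|\Sigma^\dagger(\theta_0-\theta_*)\|}{\eta(2-\eta\rho)}.
$$
*If $\mathbb E[\epsilon\mid x]=0$, then $C_3$ may be omitted.*

See Section A.3 for the proof.

## 4 Discussion

**What has been removed.** The argument of Jain et al. (2017) has six lemmas. We keep the ideas of two, namely the averaging estimate and the trace against $\Sigma^{-1}$. The other four are the bias–variance splitting, the contraction of the bias, the existence of a stationary covariance, and the operator series bounding it. They are replaced by a random sign, a telescoping sum and an evaluation at one eigenvector. The shorter argument also yields the $1/n^2$ term, and for $b=1$ it allows $\eta<2/R^2$ rather than $\eta<1/R^2$.

**Origin of the other ingredients.** Sums over time appear for the noiseless part of the error in Dieuleveut et al. (2017), Wu et al. (2020) and Zou et al. (2021). The random sign is ordinary symmetrization, and plays the role of the usual inequality $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. Evaluating $\Sigma X+X\Sigma$ at an eigenvector of $X$ is the textbook way to deduce positivity of $X$ from that of the symmetrized product (Bhatia, 2007, Chapter 1). What we have not seen before is its use on the time-summed second moment to absorb the feedback term.

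**The original constants.** The last display in the proof of Wu et al. corresponds to
$$
C_1'=\frac{\sigma^2d}{2-\eta\rho},\qquad C_2'=\frac12\Big(1+\frac{\eta\rho d}{2}\Big)D.
$$
Proposition 2 gives the leading constant $C_1'/b$. The value $C_2'$ is too small. Section B exhibits noiseless problems on which $(n+1)^2\mathcal E_n$ tends to $(1-\eta\lambda/2)\,C_2/2$, with $\lambda$ arbitrarily small. Hence the factors $\eta^{-2}$ and $(2-\eta\rho)^{-1}$ in $C_2$ are both necessary.

The original proof also omits the cross term between the noiseless and noise parts. For one-dimensional SGD with $b=1$, this term equals $-2\eta^2e_0\mathbb E[\epsilon x^3]$ after one step, and $(\mathcal A)$ does not force it to vanish. Neither point affects the form of the theorem.

## 5 Conclusion

The risk bound for averaged MSGD and SGD follows from one inequality for the summed second moments of the iterates. Its value at a top eigenvector bounds the feedback of the noise, and its trace bounds the risk.

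## A Proofs of the statements in the main text

### A.1 Proof of Proposition 1

The covariance matrix in (2) has trace $\frac1b-\frac1B$ and annihilates $\mathbf 1$. Hence $\sum_r\mathbb E[w_r^2]=\frac1b$, and $\sum_rw_r=1$ almost surely. Both facts also hold for SGD, and they give $\sum_{r\ne s}\mathbb E[w_rw_s]=1-\frac1b$. By independence and $(\mathcal A)$, we get $\mathbb E[H]=\Sigma$, $\mathbb E[\xi]=0$, and
$$
\mathbb E[H^2]=\tfrac1b\,\mathbb E[\|x\|^2xx^T]+\big(1-\tfrac1b\big)\Sigma^2\preceq\rho\Sigma,\qquad
\mathbb E[\xi\xi^T]=\tfrac1b\,\mathbb E[\epsilon^2xx^T]\preceq\tfrac{\sigma^2}{b}\Sigma.
$$
Finally, $\Sigma^2=(\mathbb E H)^2\preceq\mathbb E[H^2]\preceq\rho\Sigma$, so $\Sigma\preceq\rho I$. $\square$

### A.2 Proof of Theorem 1

Almost surely $x$ lies in the range of $\Sigma$, so the component of $e_k$ in $\ker\Sigma$ affects neither the gradients nor $f$. Restricting to the range, we may assume that $\Sigma$ is invertible.

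**A random sign.** Run (3) from $e_0=\pm(\theta_0-\theta_*)$, with an independent fair sign. Since $(H_k,\xi_k)$ is independent of $e_k$, induction shows that every $e_k$ is square integrable and $\mathbb E[e_k]=0$. Put
$$
N=n+1,\qquad S=\sum_{k=0}^ne_k,\qquad P=\sum_{k=0}^n\mathbb E[e_ke_k^T].
$$
The sign $+$ has probability $\frac12$ and gives the original algorithm. Therefore
$$
N^2\mathcal E_n=\tfrac12\,\mathbb E\big[\|S\|_\Sigma^2\,\big|\,+\big]\le\mathbb E\|S\|_\Sigma^2. \tag{4}
$$

**Averaging.** Let $A=I-\eta\Sigma$. Its eigenvalues lie in $[-1,1]$, because $\Sigma\preceq\rho I$ and $\eta\rho<2$. For $j\ge k$ we have $\mathbb E[e_j\mid e_k]=A^{j-k}e_k$. Expanding the square and using $\eta\Sigma=I-A$ gives
$$
\begin{aligned}
\mathbb E\|S\|_\Sigma^2
&=\sum_{k=0}^n\mathbb E\Big[e_k^T\Sigma\Big(I+2\sum_{i=1}^{n-k}A^i\Big)e_k\Big]\\
&=\frac1\eta\sum_{k=0}^n\mathbb E\big[e_k^T(I+A-2A^{N-k})e_k\big]
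\ \le\ \frac2\eta\operatorname{tr}P.
\end{aligned} \tag{5}
$$
The last step uses $a-2a^j\le|a|$ for $|a|\le1$ and $j\ge1$. This is clear for $a\ge0$, and for $a<0$ the left side is at most $-|a|+2|a|$.

**One matrix inequality.** Let $P_k=\mathbb E[e_ke_k^T]$. Independence and $\mathbb E[e_k]=0$ give $\mathbb E[H_ke_k\xi_k^T]=0$, so (3) yields
$$
P_{k+1}=P_k-\eta(\Sigma P_k+P_k\Sigma)+\eta^2\big(\mathbb E[HP_kH]+\mathbb E[\xi\xi^T]\big). \tag{6}
$$
Let $p$ be the largest eigenvalue of $P$. Then $\mathbb E[HPH]\preceq p\,\mathbb E[H^2]\preceq\rho p\,\Sigma$. Summing (6) over $k=0,\dots,n$ and using $P_{n+1}\succeq0$, we obtain
$$
\Sigma P+P\Sigma\preceq\frac{P_0}{\eta}+\eta v\,\Sigma,
\qquad\text{where}\quad v=\rho p+\frac{N\sigma^2}{b}. \tag{7}
$$

**An eigenvector and a trace.** Take $u\ne0$ with $Pu=pu$. Then $u^T(\Sigma P+P\Sigma)u=2p\|u\|_\Sigma^2$. By Cauchy–Schwarz, $u^TP_0u=(u^T(\theta_0-\theta_*))^2\le D\|u\|_\Sigma^2$. So (7) gives $2p\le D/\eta+\eta v$, and substituting this into the definition of $v$ gives
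$$
(2-\eta\rho)\,v\le\frac{\rho D}{\eta}+\frac{2N\sigma^2}{b}. \tag{8}
$$
Next, multiply (7) by $\Sigma^{-1/2}$ on the left and right, and take the trace:
$$
2\operatorname{tr}P\le\frac D\eta+\eta vd. \tag{9}
$$
Applying (4), (5), (9) and (8) in this order,
$$
N^2\mathcal E_n\le\frac{D}{\eta^2}+vd
\le\frac{D}{\eta^2}+\frac{d}{2-\eta\rho}\Big(\frac{\rho D}{\eta}+\frac{2N\sigma^2}{b}\Big)
=NC_1+C_2. \qquad\square
$$

### A.3 Proof of Proposition 2

Repeat Section A.2 without the random sign. Then (4) becomes $N^2\mathcal E_n=\frac12\mathbb E\|S\|_\Sigma^2$, and (5) is unchanged. The sum of (6) acquires the extra term $-\eta^2(K+K^T)$, where
$$
K=\mathbb E[Hm\xi^T],\qquad m=\sum_{k=0}^n\mathbb E[e_k]=(I-A^N)(\eta\Sigma)^{-1}e_0.
$$
We have $\|m\|\le2\|\Sigma^{-1}e_0\|/\eta$. For every $u$, Cauchy–Schwarz and Proposition 1 give
$$
|u^TKu|\le\|m\|\,\big(\mathbb E\|Hu\|^2\big)^{1/2}\big(\mathbb E(\xi^Tu)^2\big)^{1/2}
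\le\|m\|\,\sigma\sqrt{\rho/b}\,\|u\|_\Sigma^2.
$$
Thus $-(K+K^T)\preceq c\Sigma$ with $c=4\sigma\sqrt{\rho/b}\,\|\Sigma^{-1}e_0\|/\eta$. If $\mathbb E[\epsilon\mid x]=0$, then $\mathbb E[\xi\mid H]=0$, so $K=0$ and we may take $c=0$.

In either case, (7)–(9) hold with $N\sigma^2/b+c$ in place of $N\sigma^2/b$. Hence
$$
N^2\mathcal E_n\le\tfrac12(NC_1+C_2)+\frac{dc}{2-\eta\rho}. \qquad\square
$$

## B Sharpness in dimension one

Let $d=1$ and $0<\lambda<R^2$. Let $x=R$ with probability $\lambda/R^2$, and $x=0$ otherwise. Let $\epsilon=\pm\sigma$ with an independent fair sign. All three conditions in $(\mathcal A)$ are then equalities. Since $\mathbb E[\epsilon\mid x]=0$, recursion (6) and the equalities in (5) hold for a fixed initial point. With $a=1-\eta\lambda$, they read
$$
P_{k+1}=\big(1-\eta\lambda(2-\eta\rho)\big)P_k+\frac{\eta^2\sigma^2\lambda}{b},\qquad
N^2\mathcal E_n=\frac1{2\eta}\sum_{k=0}^n(1+a-2a^{N-k})P_k.
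$$
Note that $\lambda<\rho$, so $|a|<1$ whenever $\eta\rho\le2$.

**The learning rate.** Let $\sigma>0$. If $\eta\rho>2$, then $P_n$ grows exponentially. A bound $\mathcal E_n=O(1/n)$ would instead force $P_n=O(n)$, because $e_n$ is the difference of two consecutive partial sums. If $\eta\rho=2$, then $P_k$ grows linearly, so $N^2\mathcal E_n$ has order $N^2$. In both cases no bound of the form in Theorem 1 holds.

**The second constant.** Let $\sigma=0$ and $\eta\rho<2$. Then $P_k$ decays geometrically, with $\sum_{k\ge0}P_k=D/(\eta(2-\eta\rho))$. By dominated convergence,
$$
\lim_{n\to\infty}(n+1)^2\mathcal E_n=\frac{(2-\eta\lambda)D}{2\eta^2(2-\eta\rho)}=\Big(1-\frac{\eta\lambda}{2}\Big)\frac{C_2}{2}.
$$
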